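# A Short Proof of Simultaneous Optimal Static and Dynamic Regret in Bandits with Deterministic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit learner can be compared with the best single arm (static regret) or with the best arm of each round (dynamic regret). Qian and Wei (2026) proved that one algorithm attains both optimal rates, up to a logarithmic factor and with high probability, when the adversary is *oblivious*, the losses are *deterministic*, and the number of switches is known. We give a short, elementary proof of their theorem, with slightly sharper bounds.

Our algorithm wraps a standard static-regret algorithm. In randomly chosen epochs, it tries every arm once, commits to the best one, and simulates the wrapped algorithm on the observed losses. The probability of doing so is proportional to a single counter, which records the savings measured so far. The analysis consists of an epoch-by-epoch comparison, two Chernoff bounds, and a telescoping sum.

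## 1 Introduction

In a multi-armed bandit problem, a learner picks one of $A$ arms in each of $T$ rounds and sees the loss of that arm only. Its regret is the amount by which its total loss exceeds that of a benchmark.

Different benchmarks call for different amounts of exploration. Against the best fixed arm, the optimal *static regret* is $\widetilde\Theta(\sqrt{AT})$ (Auer et al., 2002). Against the best arm of each round, the optimal *dynamic regret* is $\widetilde\Theta(\sqrt{SAT})$ when the loss vector changes $S-1\ge1$ times (Auer et al., 2002; Wei et al., 2016). The usual algorithms for the second benchmark spend more on exploration than the first allows. Against an adaptive adversary, this conflict cannot be avoided (Marinov and Zimmert, 2021).

Qian and Wei (2026, Theorem 4) resolved the conflict for an oblivious adversary with deterministic losses and known $S$. With probability $1-O(\delta)$, their algorithm guarantees
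$$
\mathrm{SReg}=O\big(\sqrt{AT}\log(T/\delta)\big)\qquad\text{and}\qquad \mathrm{DReg}=O\big(\sqrt{SAT}\log(T/\delta)\big). \tag{1}
$$
Their proof combines Blackwell approachability, mirror descent with a hybrid regularizer and second-order corrections, and a change detector with gap-dependent sampling. Zhang (2026) later treated arbitrary oblivious losses and all numbers of comparator switches at once, using restarts and dyadic-interval subroutines with random learning rates. That guarantee holds in expectation and carries a factor $\log^4T$, so as stated it does not give (1). It is natural to ask: *does (1) have an elementary proof?*

In this paper, we show that it does. Theorem 1 gives, with probability at least $1-3\delta$,
$$
\mathrm{SReg}=O\Big(\sqrt{AT\log(A/\delta)}+\sqrt{AT/S}\,\log(e/\delta)\Big),\qquad \mathrm{DReg}=O\big(\sqrt{SAT}\log(2S)\big).
$$
These bounds imply (1), and their proof uses none of the machinery listed above.

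From Qian and Wei we keep the random choice between two strategies in each epoch, and the principle that negative regret can pay for exploration. Like Zhang, we record the improvement over a main learner as a credit. The simplification comes from two changes:

- **Short epochs.** Our epochs have length about $\sqrt{AT/S}$ instead of $\sqrt{AT}$. We can afford to lose every epoch that contains a switch, so switches never need to be detected.
- **Simulation.** In any other epoch, $A$ pulls reveal the whole loss vector. A static-regret algorithm can therefore keep running in simulation while the learner explores. It handles all $A$ fixed comparators, which leaves only one number to track.

Appendix A gives further background.

## 2 Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$ and use $\mathbb I\{\cdot\}$ for indicators. Logarithms are natural unless a base is shown.

**Problem setup.** Let $A,T\ge2$, $S\in[T]$ and $\delta\in(0,1)$ be known to the learner. Before play begins, the adversary fixes $c_1,\dots,c_T\in[0,1]^A$ with $c_t\ne c_{t-1}$ for at most $S-1$ indices $t$. In round $t$, the learner pulls $a_t\in[A]$ and observes $c_t(a_t)$ without noise. The two regrets are
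$$
\mathrm{SReg}=\max_{a\in[A]}\sum_{t=1}^T\big(c_t(a_t)-c_t(a)\big),\qquad
\mathrm{DReg}=\sum_{t=1}^T\Big(c_t(a_t)-\min_{a\in[A]}c_t(a)\Big).
$$

We use two standard facts, both proved in the appendices for completeness.

**Lemma 1 (Chernoff bounds).** *Let $X_1,\dots,X_K\in\{0,1\}$ be adapted to a filtration $(\mathcal F_k)_{k=0}^K$, and let $p_k=\Pr(X_k=1\mid\mathcal F_{k-1})$. Let $y_k\in[0,1]$ be $\mathcal F_{k-1}$-measurable. Then each of the following holds with probability at least $1-\delta$:*
$$
\text{(a)}\ \ \sum_kX_ky_k\le2\sum_kp_ky_k+\log\frac1\delta,
\qquad\quad
\text{(b)}\ \ \sum_kp_ky_k\le2\sum_kX_ky_k+2\log\frac1\delta .
$$

**Lemma 2 (EXP3-IX, after Neu, 2015).** *There is a bandit algorithm $\mathsf{Base}$, which selects its arm $b_t$ using its past observations and a fresh uniform random variable $\omega_t$, with the following guarantee. Suppose each loss vector $\ell_t\in[0,1]^A$ is a function of $\omega_1,\dots,\omega_{t-1}$ and of a random vector $U$ independent of $\omega=(\omega_1,\dots,\omega_T)$. Then with probability at least $1-\delta$,*
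$$
R:=\max_{a\in[A]}\sum_{t=1}^T\big(\ell_t(b_t)-\ell_t(a)\big)\le5\sqrt{AT\log(A/\delta)}.
$$

**Paper organization.** Section 3 motivates the construction informally and is not used in the proof. Section 4 contains the algorithm, its analysis, and the main theorem.

## 3 Opportunities with Short Epochs

Cut the horizon into epochs of length $n\approx\sqrt{AT/S}$. To *explore* an epoch, pull each arm once and then commit to the best arm seen. This costs at most $A$ in dynamic regret if the epoch has no switch, and at most $n$ otherwise. Exploring every epoch therefore costs at most $AT/n+Sn\approx\sqrt{SAT}$. Call this amount $D$. It is acceptable for dynamic regret but too large for static regret.

An oblivious adversary cannot aim its switches at the explored epochs. Exploring with probability $p$ thus costs only about $pD$, and a learner who has saved $W$ relative to $\mathsf{Base}$ can afford $p\approx W/D$.

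Now suppose $\mathsf{Base}$ would suffer dynamic regret $r$ in some epoch. Apart from the cost already counted, exploring that epoch saves $r$. So $W$ grows by $pr\approx Wr/D$ on average, and it roughly doubles each time $\mathsf{Base}$ accumulates dynamic regret $D$. Starting from $W\approx n\approx D/S$, the learner reaches $p=1$ after about $\log S$ doublings. By then, following $\mathsf{Base}$ has cost about $D\log S$.

## 4 General Algorithm

If $SA\ge T$, the learner follows $\mathsf{Base}$ throughout. Otherwise, set
$$
n=\big\lceil\sqrt{AT/S}\,\big\rceil,\qquad K=\lfloor T/n\rfloor,\qquad D=3Sn,\qquad \iota=\log(e/\delta).
$$
Then $A\le n\le2\sqrt{AT/S}$, $AK\le Sn$, and $\iota\ge1$. Epoch $k\in[K]$ is $\mathcal I_k=\{(k-1)n+1,\dots,kn\}$. Borrowing the symbols of Qian and Wei, we call the two epoch strategies $\times$ and $\circ$. One copy of $\mathsf{Base}$ runs for all $T$ steps.

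> **Algorithm 1** (for $SA<T$)
>
> 1. Set $W_1=n\iota$.
> 2. For $k=1,\dots,K$, let $p_k=\min\{1,\,W_k/(2D)\}$. Draw a fresh uniform $U_k\in[0,1]$ and set $X_k=\mathbb I\{U_k\le p_k\}$.
>
>    **The $\times$ strategy** (if $X_k=0$). For each $t\in\mathcal I_k$, get $b_t$ from $\mathsf{Base}$, pull it, and report $c_t(b_t)$ to $\mathsf{Base}$. Set $W_{k+1}=W_k$.
>
>    **The $\circ$ strategy** (if $X_k=1$). Pull arms $1,\dots,A$ in order, and call the observed losses $\hat c_k(1),\dots,\hat c_k(A)$. Pull a minimizer of $\hat c_k$ for the rest of the epoch. Then simulate $n$ steps of $\mathsf{Base}$: for each $t\in\mathcal I_k$, get $b_t$ and report $\hat c_k(b_t)$, without pulling any arm. Set
>    $$W_{k+1}=W_k+\sum_{t\in\mathcal I_k}\Big(\hat c_k(b_t)-\min_a\hat c_k(a)\Big). \tag{2}$$
> 3. In the last $T-Kn<n$ rounds, follow $\mathsf{Base}$ as in the $\times$ strategy.

### 4.1 Regret Upper Bounds under $\times$ and $\circ$

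We assign a cost and a saving to every epoch, whichever strategy is played in it.

**The cost $d_k$.** Call epoch $k$ *stationary* if $c_t$ is constant on $\mathcal I_k$. Put $d_k=A$ for stationary epochs and $d_k=2n$ for the others. These numbers are fixed before play begins. At most $S-1$ epochs are nonstationary, so
$$
n+\sum_{k=1}^Kd_k\le n+AK+2n(S-1)\le D. \tag{3}
$$

**The saving $r_k$.** The formula $\hat c_k(a)=c_{(k-1)n+a}(a)$ defines a nonrandom vector $\hat c_k$ for every $k$. In a stationary epoch, $\hat c_k=c_t$ for all $t\in\mathcal I_k$. Regard the seed $\omega$ of $\mathsf{Base}$ as drawn in advance, and let $r_k\in[0,n]$ be the value that the sum in (2) would take if $X_k=1$. In other words, $r_k$ is the dynamic regret of $\mathsf{Base}$ on $n$ copies of $\hat c_k$, when it starts from its state at the beginning of epoch $k$ and uses $(\omega_t)_{t\in\mathcal I_k}$. Then
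$$
W_{k+1}=W_k+X_kr_k, \tag{4}
$$
so $W_k$ is nondecreasing.

Let $\mathcal F_k=\sigma(\omega,U_1,\dots,U_k)$. The variables $W_k$, $p_k$ and $r_k$ are $\mathcal F_{k-1}$-measurable, and $\Pr(X_k=1\mid\mathcal F_{k-1})=p_k$. We apply Lemma 1 with this filtration.

**The losses faced by $\mathsf{Base}$.** Put $\ell_t=\hat c_k$ if $t\in\mathcal I_k$ and $X_k=1$, and $\ell_t=c_t$ in all other rounds. The feedback to $\mathsf{Base}$ is always $\ell_t(b_t)$. The coin $X_k$ depends only on $U=(U_1,\dots,U_K)$ and on $\omega_1,\dots,\omega_{(k-1)n}$. Hence Lemma 2 applies to the static regret $R$ of $\mathsf{Base}$ on $(\ell_t)$.

**Lemma 3.** *In every run of Algorithm 1,*
$$
\mathrm{SReg}\le R+\sum_{k=1}^KX_k(d_k-r_k),\qquad\quad
\mathrm{DReg}\le D+\sum_{k=1}^K(1-X_k)r_k .
$$

*Proof.* Fix an arm $a$. Outside the $\circ$ epochs, $a_t=b_t$ and $c_t=\ell_t$, so the learner and $\mathsf{Base}$ have the same regret against $a$. For a $\circ$ epoch $k$, let
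$$L=n\Big(\hat c_k(a)-\min_{a'}\hat c_k(a')\Big)\in[0,n].$$
In this epoch, the regret of $\mathsf{Base}$ against $a$, measured on $(\ell_t)$, is exactly $r_k-L$. The learner's regret against $a$ is at most $A-L$ if the epoch is stationary, and at most $n\le2n-L$ otherwise. In both cases it exceeds that of $\mathsf{Base}$ by at most $d_k-r_k$. Summing and maximizing over $a$ proves the first bound.

For dynamic regret, a nonstationary epoch contributes at most $n\le d_k$, and a stationary $\circ$ epoch contributes at most $A=d_k$. A stationary $\times$ epoch contributes exactly $r_k$: since $c_t=\hat c_k$ there, the actual run of $\mathsf{Base}$ is the run that defines $r_k$. The final rounds contribute at most $n$. Summing and using (3) proves the second bound. $\square$

### 4.2 Bound on $\sum_kX_k(d_k-r_k)$

**Lemma 4.** *With probability at least $1-\delta$, $\ \sum_kX_k(d_k-r_k)\le3n\iota$.*

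*Proof.* Apply Lemma 1(a) with $y_k=d_k/(2n)\in[0,1]$. Then use $p_k\le W_{K+1}/(2D)$ together with (3), and finally (4):
$$
\sum_kX_kd_k\;\le\;2\sum_kp_kd_k+2n\iota\;\le\;W_{K+1}+2n\iota\;=\;\sum_kX_kr_k+3n\iota .\qquad\square
$$

### 4.3 Bound on $\sum_k(1-X_k)r_k$

**Lemma 5.** *With probability at least $1-\delta$, $\ \sum_k(1-X_k)r_k\le4D\log_2(14S)$.*

*Proof.* The epochs with $W_k<2D$ form an initial segment $1,\dots,\tau$, possibly empty. On this segment $p_k=W_k/(2D)$, and after it $X_k=1$. Let
$$y_k=\frac{\iota r_k}{W_k}\,\mathbb I\{W_k<2D\}.$$
This variable is $\mathcal F_{k-1}$-measurable, and it lies in $[0,1]$ because $W_k\ge n\iota$. For $k\le\tau$ we have $p_ky_k=\iota r_k/(2D)$. Multiplying the inequality of Lemma 1(b) by $2D/\iota$ therefore gives
$$
\sum_{k=1}^K(1-X_k)r_k\;\le\;\sum_{k=1}^{\tau}r_k\;\le\;4D\Big(1+\sum_{k=1}^\tau\frac{X_kr_k}{W_k}\Big).
$$
If $\tau=0$, we are done. Otherwise $W_{\tau+1}\le2D+n\le7Sn$, while $W_1\ge n$. Since $x\le\log_2(1+x)$ on $[0,1]$, equation (4) yields
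$$
\sum_{k=1}^\tau\frac{X_kr_k}{W_k}\;\le\;\sum_{k=1}^\tau\log_2\frac{W_{k+1}}{W_k}\;=\;\log_2\frac{W_{\tau+1}}{W_1}\;\le\;\log_2(7S).\qquad\square
$$

### 4.4 Combining the Bounds

**Theorem 1.** *For every oblivious sequence of deterministic losses with at most $S-1$ switches, the learner above satisfies both*
$$
\mathrm{SReg}\le5\sqrt{AT\log(A/\delta)}+6\sqrt{AT/S}\,\log(e/\delta)
\qquad\text{and}\qquad
\mathrm{DReg}\le30\sqrt{SAT}\,\log_2(14S)
$$
*with probability at least $1-3\delta$. In particular, it achieves (1).*

*Proof.* If $SA\ge T$, then $\mathrm{DReg}\le T\le\sqrt{SAT}$, and Lemma 2 bounds $\mathrm{SReg}$. Otherwise, the conclusions of Lemmas 2, 4 and 5 hold together with probability at least $1-3\delta$. On that event, Lemma 3 gives
$$
\mathrm{SReg}\le5\sqrt{AT\log(A/\delta)}+3n\iota,\qquad \mathrm{DReg}\le5D\log_2(14S).
$$
Substituting $n\le2\sqrt{AT/S}$ and $D\le6\sqrt{SAT}$ gives the stated bounds.

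When $A\le T$, these bounds imply (1), because $S\le T$ and $T\ge2$. When $A>T$, both regrets are at most $T\le\sqrt{AT}$, so (1) holds trivially. $\square$

## 5 Conclusion

We have proved the theorem of Qian and Wei by adding one counter to a standard bandit algorithm. Each assumption has a specific role. Knowledge of $S$ sets $n$ and $D$. Deterministic losses make $\hat c_k$ exact in stationary epochs. Obliviousness fixes $d_k$ and $r_k$ before $X_k$ is drawn; an adaptive adversary could place its switches in the $\circ$ epochs, and Lemma 4 would fail. We do not know whether the factor $\log_2(14S)$ in the dynamic regret can be removed while keeping the static bound.

## Appendix A: Related Work

The closest work is that of Qian and Wei (2026), to whom the result (1) is due. They derive the probability of a $\circ$ epoch from weights on $A+1$ regret objectives, and their $\circ$ strategy estimates both the cumulative gaps and the number of switches. They also show that simultaneous optimality remains impossible against an adaptive adversary when losses are deterministic and $S$ is known.

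Zhang (2026) accumulates an importance-weighted estimate of the improvement over an EXP3.S learner. When this credit crosses a threshold, the learner restarts with twice the learning rate. Our $W_k$ serves a similar purpose, but it is computed by simulation, never decreases, and sets the exploration probability directly. Zhang's setting is more general, and our argument does not cover it.

Several ingredients have older roots. Randomly scheduled exploration is central to nonstationary stochastic bandits (Auer et al., 2019; Wei and Luo, 2021). Conservative bandit algorithms explore out of a budget measured against a baseline (Wu et al., 2016). With full information, Even-Dar et al. (2008) and Sani et al. (2014) protect a baseline by giving its competitor a small weight that is updated multiplicatively. Equation (4) can be viewed as a sampled version of such an update, since $\mathbb E[W_{k+1}\mid\mathcal F_{k-1}]=W_k\big(1+r_k/(2D)\big)$ whenever $W_k<2D$.

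## Appendix B: Concentration Inequalities (Lemma 1)

For $y\in[0,1]$, convexity gives $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence
$$
\mathbb E\big[e^{X_ky_k}\mid\mathcal F_{k-1}\big]\le e^{2p_ky_k},\qquad
\mathbb E\big[e^{-X_ky_k}\mid\mathcal F_{k-1}\big]\le e^{-p_ky_k/2}.
$$
By iterated conditioning, $\exp\big(\sum_k(X_k-2p_k)y_k\big)$ and $\exp\big(\sum_k(p_k/2-X_k)y_k\big)$ both have expectation at most $1$. By Markov's inequality, each exceeds $1/\delta$ with probability at most $\delta$. Taking logarithms gives (a) and (b). $\square$

## Appendix C: Guarantee of EXP3-IX (Lemma 2)

The estimator below is due to Kocák et al. (2014), and the argument is that of Neu (2015) with looser constants. Let $\lambda=\log(A/\delta)$ and $\eta=\sqrt{\lambda/(AT)}$. The algorithm uses $\omega_t$ to draw $b_t\sim q_t$, where
$$
q_t(a)=\frac1{\Phi_t}\exp\Big(-\eta\sum_{s<t}\hat\ell_s(a)\Big),\qquad
\hat\ell_t(a)=\frac{\ell_t(a)\,\mathbb I\{b_t=a\}}{q_t(a)+\eta},
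$$
and $\Phi_t$ is the normalizing constant. Write $\hat L(a)=\sum_{t=1}^T\hat\ell_t(a)$.

**Bounding the estimates.** With $z=\eta\ell_t(a)\mathbb I\{b_t=a\}/q_t(a)$, we have $\eta\hat\ell_t(a)\le z/(1+z)\le\log(1+z)$. Therefore
$$\mathbb E\big[e^{\eta\hat\ell_t(a)}\mid U,\omega_1,\dots,\omega_{t-1}\big]\le1+\eta\ell_t(a)\le e^{\eta\ell_t(a)}.$$
Apply Markov's inequality as in Appendix B, and take a union bound over the arms. With probability at least $1-\delta$,
$$
\hat L(a)\le\sum_{t=1}^T\ell_t(a)+\frac\lambda\eta\qquad\text{for all }a\in[A]. \tag{5}
$$

**Bounding the regret.** We have $\sum_aq_t(a)\hat\ell_t(a)=\ell_t(b_t)-\eta\sum_a\hat\ell_t(a)$ and $q_t(a)\hat\ell_t(a)\le1$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $\log u\le u-1$, we get
$$
\log\frac{\Phi_{t+1}}{\Phi_t}=\log\sum_aq_t(a)e^{-\eta\hat\ell_t(a)}\le-\eta\ell_t(b_t)+\frac{3\eta^2}2\sum_a\hat\ell_t(a).
$$
Since $\Phi_1=A$ and $\Phi_{T+1}\ge e^{-\eta\hat L(a)}$, summing over $t$ gives, for every $a$,
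$$
\sum_{t=1}^T\ell_t(b_t)\le\hat L(a)+\frac{\log A}\eta+\frac{3\eta}2\sum_{a'}\hat L(a').
$$
On the event (5), it follows that
$$R\le\frac{2\lambda}\eta+\frac32\eta AT+\frac32A\lambda=\frac72\sqrt{AT\lambda}+\frac32A\lambda .$$
If $A\lambda\le T$, this is at most $5\sqrt{AT\lambda}$. Otherwise $R\le T\le\sqrt{AT\lambda}$. $\square$
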